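# Mirror Ascent Is Necessary: Which Policy Optimizers Work in Primal Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal methods for safe reinforcement learning (SRL) avoid Lagrange multipliers by giving one signal at a time, either the reward or a violated cost, to an ordinary policy optimizer. Constraint-rectified policy optimization (CRPO) was proposed as such a framework, open to any optimizer and any choice among the violated constraints. Its guarantee, however, was proved only for natural policy gradient. We determine which optimizers it accepts.

Among smooth memoryless optimizers on a finite MDP with at least three policy parameters, CRPO is free of traps if and only if the optimizer is mirror ascent on visitation measures, up to an adaptive stepsize. For every other optimizer, there is a strictly feasible problem on which repairing the constraints in turn never reaches feasibility, even with exact critics and arbitrarily small steps. If the choice of constraint may be designed, local convergence is possible exactly for preconditioned gradient methods. Among updates that act state by state, only policy mirror descent is free of traps on all MDPs. In particular, the framework can fail with plain policy gradient. A separate example shows that it fails with exactly optimized clipped PPO under a single constraint.

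## 1 Introduction

In SRL, an agent maximizes an expected reward while keeping several expected costs below given limits (Altman, 1999). **Primal-dual** methods optimize a weighted sum of these signals and learn the weights. **Primal** methods have no weights to learn. The CRPO method of Xu, Liang and Lan (2021) takes a step on the reward when the constraints hold, and a step on a violated constraint otherwise.

The attraction of this design is modularity. Xu et al. suggest that the step can come from any policy optimizer, including TRPO and PPO, and that it does not matter which violated constraint is chosen. If so, every advance in unconstrained RL would transfer directly to SRL. Their $\mathcal O(1/\sqrt T)$ guarantee treats natural policy gradient (NPG) as a representative case. Its proof uses a Kullback–Leibler potential that is specific to NPG, which leaves two questions.

▷ Which policy optimizers can be used in CRPO? Is the potential in its analysis a convenience or a necessity?

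▷ If an optimizer fails, can a better choice of the violated constraint rescue it?

We answer both questions with necessary and sufficient conditions.

### 1.1 Main Contributions

**A Converse to the CRPO Guarantee:** We consider smooth updates that depend on the current policy and improve the signal they are given. We assume no gradient structure, symmetry or potential. Theorem 1 shows that all three are forced if CRPO is never to be trapped: the update must be mirror ascent. Otherwise CRPO stays infeasible forever, from an open set of initial policies, under the natural rule that repairs one constraint and then moves to the next.

**The Limit of Constraint Selection:** Theorem 2 shows that choosing the most violated constraint removes these traps whenever the update direction is linear in the signal. If it is not linear, there is a problem whose optimum no switching rule can maintain. Such optimizers need a mechanism that mixes the signals.

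**A Characterization of Policy Mirror Descent:** Actor updates are often computed at each state from its action values and visitation probability. Theorem 3 shows that such an update is free of traps on all MDPs exactly when it is policy mirror descent. Any dependence on the visitation probability creates a trap on an MDP with four states.

### 1.2 Related Work

**Safe RL and Switching Methods:** Switching between objective and constraints goes back to Polyak (1967). Its convergence with mirror descent is known (Bayandina et al., 2018; Lan and Zhou, 2020), and the sufficiency half of Theorem 1 is that standard argument. Other analyses of SRL obtain primal-dual guarantees (Ding et al., 2020), faster rates (Li et al., 2021) and last-iterate guarantees (Lu et al., 2026), with steps of NPG type. Particular sign-based or compressed updates are known to fail on nonsmooth problems (Karimireddy et al., 2019; Islamov et al., 2025). Grover et al. (2026) study constraint handling with modern optimizers. We know of no earlier characterization of the optimizers for which switching works.

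**Characterizations of Mirror Descent:** NPG is mirror ascent for the conditional entropy (Neu et al., 2017; Müller and Montúfar, 2024). Gunasekar et al. (2021), Li et al. (2022) and Ghai et al. (2022) study when preconditioned or reparameterized gradient descent is mirror descent. Barakat et al. (2026) give a reparameterization for which this equivalence fails and the regret is linear. Bregman (1967) proved that cyclic Bregman projections solve feasible systems, and Csiszár (1991) characterized such projections by consistency axioms. Our theorem derives the mirror structure from convergence alone, and can be read as a converse to Bregman's.

**Integrability:** The principle that absence of cycles implies integrability is due to Carathéodory (1909) in thermodynamics, and to Ville (1946) and Hurwicz and Richter (1979) in consumer theory. We apply it to all possible feasible policies simultaneously.

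## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, initial distribution $\xi$ and discount factor $\gamma\in(0,1)$. Unreachable states are deleted. A policy $\pi$ has visitation measure
$$\nu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathsf P(s_t=s,a_t=a),$$
with state marginal $\nu_\pi(s)$. We write $\pi_s=\pi(\cdot|s)$, and call $\pi$ *fully mixed* if all its probabilities are positive.

The map $\pi\mapsto x=\nu_\pi$ is a diffeomorphism from the fully mixed policies onto the relative interior $\Omega$ of a polytope of dimension
$$n=|\mathcal S|(|\mathcal A|-1).$$
We identify policies with their visitation measures, and view $\Omega$ as a bounded open convex subset of $\mathbb R^n$. **Throughout, $n\ge3$.**

The expected discounted sum of a signal $c(s,a)$ is an affine function of $x$. We represent the signal by the linear part $g\in\mathbb R^n$ of this function, and every $g$ arises in this way. Let $Q^\pi_s$ be the signal's vector of action values at $s$, centered to have sum zero. For $x=\nu_\pi$ and $y=\nu_{\pi'}$, the performance difference lemma (Kakade and Langford, 2002) states that
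$$\langle g,y-x\rangle=\frac1{1-\gamma}\sum_s\nu_{\pi'}(s)\,\langle\pi'_s-\pi_s,Q^\pi_s\rangle. \tag{1}$$
At a fully mixed policy, $g\mapsto(Q_s^\pi)_s$ is a linear bijection. Knowing $g$ is therefore equivalent to knowing the advantage function.

### 2.2 Safe Reinforcement Learning Problem

The SRL problem is
$$\max_\pi J_0(\pi)\quad\text{s.t.}\quad J_i(\pi)\le d_i,\qquad i=1,\dots,p. \tag{2}$$
We assume that it is feasible and that no $J_i$ is constant. Let $g_0$ represent the reward and let $g_i$ represent the *negative* of the $i$-th cost. The constraints then read $\langle g_i,x\rangle\ge b_i$ for suitable $b_i$.

The problem is *strictly feasible* if some policy satisfies all constraints strictly. If $\pi^*$ is optimal, a policy $\pi$ is an *$\epsilon$-solution* when $J_0(\pi)\ge J_0(\pi^*)-\epsilon$ and $J_i(\pi)\le d_i+\epsilon$ for all $i$.

### 2.3 Policy Optimizers

**Definition 1.** An *optimizer* maps a policy $x\in\Omega$, a signal $g\ne0$ and a small stepsize $\alpha$ to
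$$x^+=x+\alpha\,v(x,g)+\mathcal O(\alpha^2). \tag{3}$$
The remainder is locally uniform in $(x,g)$. The field $v$ is continuous, is smooth in $x$ for each $g$, and satisfies the improvement condition $\langle g,v(x,g)\rangle>0$.

The update may be carried out in any smooth coordinates, such as action probabilities or centered logits.

**Definition 2.** An optimizer is *linear* if
$$v(x,g)=h(x,g)\,M(x)g$$
for matrices $M(x)$ and a scalar $h>0$. It is *mirror ascent* if one can take $M(x)=\nabla^2\psi(x)^{-1}$, where $\psi$ is smooth with positive definite Hessian on $\Omega$.

The factor $h$ allows an adaptive stepsize, such as that of TRPO (Schulman et al., 2015).

## 3 CRPO with a General Optimizer

> **Algorithm 1: CRPO (Xu et al., 2021), with exact critics**
>
> **Input:** optimizer, initial policy $x_0$, stepsize $\alpha$, tolerance $\eta$. Set $\mathcal N_0=\emptyset$.
>
> For $t=0,1,\dots$:
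> 1. If $J_i(x_t)\le d_i+\eta$ for all $i$, add $x_t$ to $\mathcal N_0$ and set $i_t=0$.
> 2. Otherwise select a *violated* constraint $i_t$, meaning that $J_{i_t}(x_t)>d_{i_t}+\eta$.
> 3. Obtain $x_{t+1}$ from (3) with signal $g_{i_t}$.
>
> **Output:** a policy from $\mathcal N_0$.

A *run* is any sequence generated in this way. Two selection rules will be important.

**Round-Robin Rule:** Start at the first constraint. Keep the current constraint while it is violated, and then move to the next violated one in cyclic order.

**Most-Violated Rule:** Select a constraint that maximizes $J_i(x_t)-d_i$.

**Definition 3.** An optimizer *can be trapped* if there are a problem (2), a tolerance $\eta>0$ and a compact set $\mathcal K\subset\Omega$ with the following property. For arbitrarily small constant stepsizes, some infinite run stays in $\mathcal K$ and contains no $\eta$-solution.

Since $\mathcal K$ is compact, a trap cannot be attributed to vanishing action probabilities or poor exploration.

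## 4 Convergence Analysis of CRPO

### 4.1 Arbitrary Choice of the Violated Constraint

**Theorem 1.** *An optimizer cannot be trapped if and only if it is mirror ascent. More precisely:*

*(a) Suppose it is not mirror ascent. Then there are a strictly feasible problem on the same MDP, a nonempty open set of initial policies, a compact $\mathcal K\subset\Omega$ and $\delta_0>0$ with the following property. For every $\eta\le\delta_0$ and every sequence of stepsizes in $(0,\delta_0]$, the round-robin run stays in $\mathcal K$, and every iterate exceeds some cost limit by more than $\delta_0$. In particular, $\mathcal N_0$ remains empty.*

*(b) Suppose it is mirror ascent. For every problem and compact $\mathcal K\subset\Omega$, there is a constant $C$ such that, for large $T$, $\alpha=1/\sqrt T$ and $\eta=C/\sqrt T$, every run of $T$ steps in $\mathcal K$ contains an $\eta$-solution. If also $\|\nabla\psi\|\to\infty$ at the boundary of $\Omega$, then for every $x_0$, every $\eta>0$ and all sufficiently small $\alpha$, every run reaches an $\eta$-solution.*

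The boundary condition in (b) holds for NPG. Part (a) shows that the Bregman potential behind the original CRPO guarantee is necessary.

*Outline of Proof Idea.* If $y$ is feasible, then any constraint violated at $x$ has $\langle g,y-x\rangle>0$. Such signals can move the policy within the cone
$$C_y(x)=\Big\{\textstyle\sum_{j=1}^m a_j\,v(x,g_j):\ m\ge1,\ a_j\ge0,\ \langle g_j,y-x\rangle>0\Big\}. \tag{4}$$
If the optimizer is not linear, projective geometry shows that one of these cones is the whole space. Constraint steps can then cancel each other.

If it is linear, the cones are half-spaces described by a one-form $\omega_y$. Closed paths moving inside these half-spaces exist unless $\omega_y$ is integrable. Integrability for all $y$ produces a single integrating factor, which makes $M^{-1}$ a multiple of a Hessian.

Finally, we turn a closed path into finitely many constraints. Conjugate directions make the resulting cycle contract, so it survives discretization. Appendix A gives the details.

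**Remark 1.** Along the run in (a), $\langle g_{i_t},y-x_t\rangle$ is bounded below by a positive constant for a strictly feasible $y$. Thus every optimizer other than mirror ascent also has linear regret against some bounded sequence of rewards, for all small stepsizes.

### 4.2 Designed Choice of the Violated Constraint

**Theorem 2.** *(a) Suppose the optimizer is not linear. Then there are a constant $C$ and a strictly feasible problem with $n$ constraints and a unique, fully mixed optimum, for which the following holds. For all small $\alpha$, all $\eta,\epsilon>0$ and every selection rule, the upper limiting fraction of iterates that are $\epsilon$-solutions is at most $C(\epsilon+\alpha)$.*

*(b) Suppose the optimizer is linear and the most-violated rule is used. Fix a strictly feasible problem, a compact $\mathcal K\subset\Omega$ and $\epsilon>0$. For all small $\alpha$ and $\eta$, all but finitely many iterates of any run that stays in $\mathcal K$ are $\epsilon$-solutions. If the optimum is unique and fully mixed, the same conclusion holds for every run started in a fixed neighborhood of it.*

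Linearity is therefore the exact condition for local convergence under a well-chosen rule, and no rule admits more optimizers than the most-violated rule. The proof is in Appendix B.

**Remark 2.** The obstruction in (a) comes from using one signal at a time. If $P$ is a smooth penalized loss, the mixed signal $g=-\nabla P(x)$ decreases $P$ to first order under every optimizer, as in classical penalty methods.

### 4.3 Statewise Optimizers

Let $\mathcal T$ be the space of vectors in $\mathbb R^{\mathcal A}$ with sum zero. A *statewise rule* is a smooth map $u(w,\nu,q)\in\mathcal T$, defined for $w$ in the open simplex, $\nu\in(0,1)$ and $q\in\mathcal T$. We require $u(w,\nu,0)=0$, and $\langle q,u(w,\nu,q)\rangle>0$ for $q\neq0$. On every MDP with at least two states, the rule defines the optimizer
$$\pi_s^+=\pi_s+\alpha\,u\big(\pi_s,\nu_\pi(s),Q_s^\pi\big)+\mathcal O(\alpha^2).$$
A positive stepsize factor common to all states does not affect the following classification.

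**Theorem 3.** *(a) A statewise rule is linear on all such MDPs if and only if $u$ is linear in $q$.*

*(b) It cannot be trapped on any such MDP if and only if*
$$u(w,\nu,q)=\nabla^2\phi(w)^{-1}q \tag{5}$$
*for a smooth $\phi$ on the open simplex whose Hessian is positive definite on $\mathcal T$.*

*In both parts, any failure occurs on an MDP with four states, for any prescribed $\gamma$.*

Equation (5) is the first-order form of policy mirror descent (Lan, 2023). The proof is in Appendix C.

## 5 Examples

Let $F(w)=\operatorname{diag}(w)-ww^\top$, and let $S(z)_a=z_a/\sqrt{z_a^2+\varsigma}$ with $\varsigma>0$. Theorems 1–3 give the following classification.

| Optimizer | Rule $u$ | Behavior in CRPO |
|---|---|---|
| NPG, TRPO | $F(w)q$ | No traps under any selection rule |
| Direct policy gradient | $\nu q$ | Round-robin traps; locally convergent with the most-violated rule |
| Softmax policy gradient | $\nu F(w)^2q$ | Round-robin traps; locally convergent with the most-violated rule |
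| Softmax policy gradient, normalized coordinatewise | $F(w)S(\nu F(w)q)$ | Round-robin traps; some optima cannot be maintained by any rule |

The last row idealizes RMSProp or Adam when each signal keeps its own moment estimates.

Clipped PPO (Schulman et al., 2017) needs a separate argument, because its exact update is discontinuous in the signal. On one state, with advantages $A_a$ and clipping range $\alpha$, it maximizes
$$\sum_a\pi(a)\min\{\rho_aA_a,\ \operatorname{clip}(\rho_a,1-\alpha,1+\alpha)A_a\},\qquad \rho_a=\frac{\pi'(a)}{\pi(a)}.$$
Among the maximizers, we take the one minimizing $D_{\rm KL}(\pi'\|\pi)$.

**Proposition 1.** *For every $k\ge5$, there is a problem with one state, $k+1$ actions, one constraint and optimal value $1/4$ with the following property. For all $\alpha,\eta\in(0,1/4]$, CRPO with this update, started at the uniform policy, has $J_0<1/k$ at every policy in $\mathcal N_0$.*

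*Proof.* Scale the signals so that $J_i$ is the mean value per step. Action $0$ has zero reward and zero cost. Actions $1,\dots,k$ have cost $1$. Action $1$ has reward $1$, and actions $2,\dots,k$ have reward $1/k$. Let $d_1=1/4$.

We show by induction that the costly actions remain equally likely. Let $m\in(0,1)$ be their total probability. At a constraint step, $m>1/4$, and they all have negative advantage for the negated cost. At a reward step, $m\le1/2$, so
$$J_0=m(2k-1)/k^2<1/k,$$
and they all have positive advantage. In both cases action $0$ has the opposite sign, and the actions with positive advantage have total probability below $1/(1+\alpha)$.

The maximizers are therefore exactly the policies with $\rho_a\ge1+\alpha$ when $A_a>0$ and $\rho_a\le1-\alpha$ when $A_a<0$. This convex set is symmetric in the costly actions and contains fully mixed policies. Its unique KL minimizer is thus symmetric and fully mixed. This completes the induction, and the displayed bound applies throughout $\mathcal N_0$. ∎

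## 6 Conclusion

We characterized the optimizers that can be used in CRPO. Freedom to choose any violated constraint requires mirror ascent. A designed choice allows preconditioned gradient methods, and nothing more.

The results concern tabular policies, small steps and optimizers without memory. The number of constraints in the trap of Theorem 1 depends on the optimizer. Momentum shared between signals and overparameterized networks both introduce hidden state, and their classification remains open.

---

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Supporting Lemmas for Proof of Theorem 1

In the first two lemmas, $x$ is fixed and omitted. Thus $v:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ is continuous and $\langle g,v(g)\rangle>0$. Two facts follow.

- **(F1)** Every nonzero vector is a positive multiple of some $v(g)$. Indeed, on the unit sphere $v/\|v\|$ is homotopic to the identity, so it is onto.
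- **(F2)** For every subspace $W$, the span of $v(W\setminus\{0\})$ has dimension at least $\dim W$. Otherwise some nonzero $g\in W$ would be orthogonal to that span, and hence to $v(g)$.

We use the fundamental theorem of projective geometry (Berger, 1987, §5.4): a bijection of a real projective space of dimension at least two that maps collinear triples to collinear triples is induced by an invertible linear map.

**Lemma 1.** *If $v$ maps linearly dependent families to linearly dependent families, then $v(g)=h(g)Mg$ with $h>0$ and $M$ invertible.*

*Proof.* Applied to pairs, the hypothesis shows that $v$ induces a map on projective space. Applied to triples, it shows that this map preserves collinearity. The map is onto by (F1). We prove that it is injective.

Suppose that $g_1,g_2$ are independent but have parallel images. The set of $g$ whose image is not parallel to $v(g_1)$ is open and nonempty. Since $n\ge3$, it contains some $g_3\notin\operatorname{span}(g_1,g_2)$. Put
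$$W_i=\operatorname{span}(g_i,g_3)\quad(i=1,2),\qquad L=\operatorname{span}(v(g_1),v(g_3)).$$
By hypothesis, $v$ maps both $W_1$ and $W_2$ into $L$. By (F2), some $g\in W_1+W_2$ has $v(g)\notin L$. In particular, $g\notin W_1\cup W_2$.

Given $b\in W_2\setminus W_1$, write $g=a+tb$ with $a\in W_1$. Both $a$ and $t$ are nonzero. For $b'\in W_2$ near $b$, we have $v(a+tb')\notin L$, while $v(a),v(b')\in L$. These three images are dependent, so $v(b')$ is parallel to $v(a)$.

The line spanned by $v$ is therefore locally constant on $W_2\setminus W_1$. This set is dense in $W_2$, and its two components are negatives of each other. Hence $v$ maps $W_2$ into a line, contradicting (F2).

The fundamental theorem now gives $v(g)=h(g)Mg$. The function $h$ is continuous and nonzero on a connected set, so we may choose the sign of $M$ to make it positive. ∎

**Lemma 2.** *Suppose $v$ is not of the form in Lemma 1. Then:*

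*(i) For some $e\ne0$, the vectors $v(g)$ with $\langle g,e\rangle>0$ generate $\mathbb R^n$ as a convex cone.*

*(ii) There are a basis $g_1,\dots,g_n$, a vector $g_0=-\sum_{j\ge1}\lambda_jg_j$ with all $\lambda_j>0$, and a vector $\ell$ such that $\langle\ell,v(g_j)\rangle>0$ for $j=0,\dots,n$.*

*Proof.* (i) Suppose not. A convex cone other than $\mathbb R^n$ lies in a closed half-space through the origin. By continuity, for each $e\neq 0$ the images of $\{\langle g,e\rangle\ge0\}$ and $\{\langle g,e\rangle\le0\}$ then lie in two such half-spaces. By (F1) these cover $\mathbb R^n$, so they are opposite. Hence $v$ maps $e^\perp$ into a hyperplane.

If a dependent family had independent images, (F1) would extend it to $n$ dependent vectors with independent images. This is impossible, because $n$ dependent vectors lie in some $e^\perp$. Lemma 1 now gives a contradiction.

(ii) Suppose that, whenever $0$ is in the convex hull of a finite family, it is also in the convex hull of the images. The family $\{g,-g\}$ shows that $v(-g)$ is a negative multiple of $v(g)$. Changing signs makes any linear dependence nonnegative, so $v$ preserves dependence. This again contradicts Lemma 1.

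There is therefore a family with $0$ in its convex hull whose images satisfy $\langle\ell,v(g_j)\rangle>0$ for some $\ell$. By Carathéodory's convex hull theorem, and by repeating members if necessary, we may take $n+1$ members with $g_0=-\sum_{j=1}^n\lambda_jg_j$ and all $\lambda_j>0$. Perturb $g_1,\dots,g_n$ to a basis and define $g_0$ by the same formula. For a small perturbation, the strict inequalities persist. ∎

For a linear optimizer, $M(x)$ can be chosen smooth. To see this, let $e_1,\dots,e_n$ be the standard basis and write $v(x,\sum_i e_i)=\sum_i a_i(x)v(x,e_i)$. The $a_i$ are smooth by Cramer's rule, and the matrix with columns $a_i(x)v(x,e_i)$ is a positive multiple of $M(x)$. With this choice, $h$ is continuous. For $y\in\Omega$, define the one-form
$$\omega_y=\langle y-x,\ M(x)^{-1}dx\rangle. \tag{6}$$
The cone $C_y(x)$ contains the open set of directions on which $\omega_y$ is positive.

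**Lemma 3.** *If $\omega_y\wedge d\omega_y=0$ on $\Omega$ for every $y\in\Omega$, then the optimizer is mirror ascent.*

*Proof.* Let $\theta_1,\dots,\theta_n$ be the components of $M^{-1}dx$. They form a basis of one-forms at each point. Fix $x$, and put $z=y-x$ and $\sigma=\sum_i dx_i\wedge\theta_i$. Then
$$\omega_y\wedge d\omega_y=\sum_{i,k}z_iz_k\,\theta_i\wedge d\theta_k-\sum_i z_i\,\theta_i\wedge\sigma .$$
This polynomial in $z$ vanishes on an open set, so
$$\theta_i\wedge\sigma=0,\qquad \theta_i\wedge d\theta_k+\theta_k\wedge d\theta_i=0\qquad\text{for all }i,k. \tag{7}$$
In dimension $n\ge3$, a two-form whose wedge with every one-form vanishes is zero. Hence $\sigma=0$, which says that $M^{-1}$ is symmetric.

Taking $i=k$ in (7) gives $d\theta_i=\sum_{j\ne i}\beta_{ij}\,\theta_j\wedge\theta_i$ for smooth coefficients $\beta_{ij}$. For $i\ne k$, (7) becomes
$$\sum_{j\notin\{i,k\}}(\beta_{kj}-\beta_{ij})\,\theta_i\wedge\theta_j\wedge\theta_k=0.$$
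Thus $\beta_{ij}$ does not depend on $i$, and a single one-form $\beta$ satisfies $d\theta_i=\beta\wedge\theta_i$ for all $i$. Differentiating gives $d\beta\wedge\theta_i=0$ for all $i$, so $d\beta=0$.

Since $\Omega$ is convex, $\beta=-d\log\mu$ for some smooth $\mu>0$. Then $d(\mu\theta_i)=0$ for every $i$, so $\mu M^{-1}$ is the Jacobian of a smooth map. This Jacobian is symmetric, and hence equals $\nabla^2\psi$ for some $\psi$. It is positive definite by the improvement condition. ∎

**Lemma 4.** *If the optimizer is not mirror ascent, there are $y\in\Omega$ and a smooth, possibly constant, closed curve $\Gamma:\mathbb R/\mathbb Z\to\Omega\setminus\{y\}$ such that*
$$\Gamma'(\tau)\in\operatorname{int}C_y(\Gamma(\tau))\quad\text{for all }\tau. \tag{8}$$

*Proof.* Suppose first that $v(x_0,\cdot)$ is not of the form in Lemma 1 for some $x_0$. Take $e$ from Lemma 2(i) and let $y=x_0+re$ with $r>0$ small. Then $C_y(x_0)=\mathbb R^n$, and the constant curve at $x_0$ satisfies (8).

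Otherwise the optimizer is linear. Lemma 3 gives $x_0$ and $y$ such that $\omega=\omega_y$ has $\omega\wedge d\omega\ne0$ at $x_0$. At this point, choose $a,b\in\ker\omega$ with $d\omega(a,b)=2$, and choose $w$ with $\omega(w)=1$. Define
$$q(\tau)=\big(\partial_{a\cos\tau+b\sin\tau}\,\omega\big)(-a\sin\tau+b\cos\tau),$$
where $\partial$ differentiates the coefficients of $\omega$ at $x_0$. The mean of $q$ over a period is $d\omega(a,b)/2=1$. So there is a periodic function $f$ with $f'=1-q$. The curve
$$\Gamma(\tau)=x_0+r(a\cos\tau+b\sin\tau)+r^2f(\tau)\,w$$
satisfies
$$\omega(\Gamma')=r^2(q+f')+\mathcal O(r^3)=r^2+\mathcal O(r^3).$$
For small $r$ this is positive, which gives (8) and also $\Gamma(\tau)\neq y$. Finally, rescale the period to one. ∎

**Lemma 5 (Conjugate directions).** *For $x\in\Omega$ and $e\ne0$, there are $g_1,\dots,g_n$ with $\langle g_j,e\rangle>0$ for all $j$ and $\langle g_i,v(x,g_j)\rangle=0$ for $i<j$. Both $(g_j)$ and $(v(x,g_j))$ are bases.*

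*Proof.* We choose $g_n,g_{n-1},\dots,g_1$ in this order. Let $L_j=\operatorname{span}\{v(x,g_l):j<l\le n\}$. We maintain $e\notin L_j$, which holds for $L_n=\{0\}$.

For $j\ge2$, the subspace $L_j+\mathbb Re$ is proper. Take a nonzero $g$ orthogonal to it. Improvement gives $v(x,g)\notin L_j+\mathbb Re$. Since $e\notin L_j$, we can perturb $g$ within $L_j^\perp$ to obtain $g_j$ with $\langle g_j,e\rangle>0$ and $v(x,g_j)\notin L_j+\mathbb Re$. This implies $e\notin L_{j-1}$.

For $j=1$, take any $g_1\in L_1^\perp$ with $\langle g_1,e\rangle>0$. The matrix $(\langle g_i,v(x,g_j)\rangle)$ is triangular with positive diagonal, so both families are bases. ∎

### A.2 Proof of Theorem 1(a)

Take $y$ and $\Gamma$ from Lemma 4. We construct blocks of constraints, each of which carries a small ball a short distance along $\Gamma$.

**Step 1: One block with a frozen field.** Fix $\tau_0$. Apply Lemma 5 with $x=\Gamma(\tau_0)$ and $e=y-x$ to obtain $g_1,\dots,g_n$. By (8), for small $\kappa>0$ the vector $\Gamma'(\tau_0)-\kappa\sum_{j\le n}v(x,g_j)$ belongs to $C_y(x)$. Appending finitely many signals therefore gives, at $\tau=\tau_0$,
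$$\Gamma'(\tau)=\sum_{j=1}^m a_j(\tau)v_j(\tau),\qquad a_j(\tau)>0,\qquad\langle g_j,y-\Gamma(\tau)\rangle>0, \tag{9}$$
where $v_j(\tau)=v(\Gamma(\tau),g_j)$. The first $n$ of these vectors form a basis. Adjusting $a_1,\dots,a_n$ continuously therefore extends (9) to a neighborhood of $\tau_0$, with the same signals.

Define thresholds and affine maps by
$$b_j(\tau)=\Big\langle g_j,\sum_{l\le j}a_lv_l\Big\rangle,\qquad \Pi_j^\tau(z)=z+\frac{b_j-\langle g_j,z\rangle}{\langle g_j,v_j\rangle}\,v_j .$$
The map $\Pi^\tau_j$ moves $z$ along $v_j$ until $\langle g_j,z\rangle=b_j$. We call this move the $j$-th *frozen stage*. Starting at $0$, the stages visit the partial sums in (9) and end at $\Gamma'(\tau)$. Stage $j$ starts with the positive deficit $b_j-\langle g_j,z\rangle=a_j\langle g_j,v_j\rangle$.

At $\tau_0$, the first $n$ stages send every starting point to the same point. Indeed, by conjugacy, each of these stages preserves the equalities established before it, and $g_1,\dots,g_n$ form a basis. The linear part of $\Pi_m^{\tau_0}\circ\dots\circ\Pi_1^{\tau_0}$ is therefore zero. By continuity, on a closed interval around $\tau_0$,
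$$\big\|\Pi_m^\tau\circ\dots\circ\Pi_1^\tau(z)-\Gamma'(\tau)\big\|\le\tfrac12\|z\|\quad\text{for all }z. \tag{10}$$

Cover $\mathbb R/\mathbb Z$ by finitely many such intervals, and assign to each $\tau$ the block of one interval containing it. Only finitely many signals occur, and the block lengths are bounded. By compactness, there are $\rho,\sigma>0$ such that for every $\tau$:

- every signal in its block has $\langle g_j,y-\Gamma(\tau)\rangle\ge\sigma$;
- from every initial $z$ with $\|z\|\le\rho$, each frozen stage starts with deficit at least $\sigma$.

**Step 2: The SRL problem.** Let $\delta=1/N$ for a large integer $N$. For $\tau=0,\delta,\dots,1-\delta$ in order, list the constraints of the block at $\tau$:
$$\langle g_j,x-\Gamma(\tau)\rangle\ge\delta\,b_j(\tau),\qquad j=1,\dots,m. \tag{11}$$
Each is an expected-cost constraint, by Section 2.1. Choose any nonconstant reward. The $b_j$ are bounded, so $y$ satisfies every constraint strictly when $\delta$ is small. Set $\delta_0=\delta^2$.

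**Step 3: The actual run.** Suppose that the round-robin rule reaches the block at $\tau$ with $\|x-\Gamma(\tau)\|\le\delta\rho$. Use the coordinates $z=(x-\Gamma(\tau))/\delta$. Below, $o(1)$ refers to $\delta\to0$. It is uniform over $\tau$, the starting point, and all tolerances and stepsizes at most $\delta^2$.

While $z$ is in a fixed bounded set, a step of size $\alpha$ with signal $g_j$ changes $z$ by
$$(\alpha/\delta)\,\big(v_j(\tau)+o(1)\big).$$
Steps of total size $\delta s$ therefore change it by $s(v_j(\tau)+o(1))$. The rule leaves constraint $j$ when $\langle g_j,z\rangle\ge b_j-\eta/\delta$. Both $\eta/\delta$ and the overshoot are $\mathcal O(\delta)$, and $\langle g_j,v_j\rangle$ is bounded away from zero. Hence $s$ is bounded, the iterates stay within $o(1)$ of the frozen segment, and the stage ends within $o(1)$ of its frozen endpoint. In particular, $z$ does stay bounded.

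By induction over the block, each stage starts with deficit at least $\sigma-o(1)>\eta/\delta$. The rule therefore executes all stages in order. By (10), and since $\Gamma(\tau+\delta)=\Gamma(\tau)+\delta\Gamma'(\tau)+o(\delta)$, the block ends at a point with
$$\|x-\Gamma(\tau+\delta)\|\le\delta\big(\rho/2+o(1)\big)\le\delta\rho .$$
This is the hypothesis for the next block. Since $\Gamma(1)=\Gamma(0)$, the argument repeats indefinitely from every initial point within $\delta\rho$ of $\Gamma(0)$. If the stepsizes are summable, the run may instead remain in one stage forever, and the same estimates apply. All iterates lie in a compact neighborhood of $\Gamma$ inside $\Omega$.

It remains to bound the violation. Along a frozen segment, the current deficit is comparable to the distance from the endpoint. At the endpoint, the next constraint has deficit at least $\sigma$, including when it belongs to the next block. The larger of the two deficits is thus at least a constant $c>0$ independent of $\delta$. Every actual iterate consequently exceeds some cost limit by $\delta(c-o(1))$, which is greater than $\delta_0$ for small $\delta$. ∎

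### A.3 Proof of Theorem 1(b)

Let $y\in\overline\Omega$ be optimal and put
$$\Phi(x)=-\psi(x)-\langle\nabla\psi(x),y-x\rangle .$$
Then $\nabla\Phi=-\nabla^2\psi(x)(y-x)$. For $x_t\in\mathcal K$ and small $\alpha$, (3) gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\alpha\,h(x_t,g_{i_t})\,\langle g_{i_t},y-x_t\rangle+C_0\alpha^2, \tag{12}$$
where $h\ge h_0>0$ on $\mathcal K$ for the finitely many signals.

If $x_t$ is not an $\eta$-solution, then $\langle g_{i_t},y-x_t\rangle>\eta$. At a constraint step, this holds because $y$ is feasible. At a reward step, it holds because the reward gap must exceed $\eta$.

For fixed $\eta$ and small $\alpha$, each such step decreases $\Phi$ by at least $\alpha h_0\eta/2$. Since $\Phi$ is bounded on $\mathcal K$, there is no trap. For $\alpha=1/\sqrt T$ and $\eta=C/\sqrt T$, a sequence of $T$ such steps decreases $\Phi$ by at least $h_0C-C_0$. This exceeds the range of $\Phi$ on $\mathcal K$ when $C$ is large.

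For the last assertion, replace $y$ by a point of $\Omega$ at which every $J_i$ is within $\eta/2$ of its value at the optimum. Take a closed ball $B\subset\Omega$ of radius $r$ around this point. Convexity gives
$$\Phi(x)\ge r\|\nabla\psi(x)\|-\max_B\psi,$$
so $\{\Phi\le\Phi(x_0)\}$ is a compact subset of $\Omega$. For small $\alpha$, (12) keeps the run in this set and decreases $\Phi$ by at least $\alpha h_0\eta/4$ per step until an $\eta$-solution appears. One must therefore appear. ∎

## B Proof of Theorem 2

### B.1 Nonlinear Optimizers

Choose $y\in\Omega$ at which linearity fails, and take $g_0,\dots,g_n$ and $\ell$ from Lemma 2(ii). Consider the problem
$$\max_x\ \langle g_0,x\rangle\quad\text{s.t.}\quad\langle g_j,x-y\rangle\ge0,\qquad j=1,\dots,n.$$
It is strictly feasible because $g_1,\dots,g_n$ form a basis. Since $g_0=-\sum_j\lambda_jg_j$ with positive coefficients, $y$ is the unique optimum, and every $\epsilon$-solution lies within $C_1\epsilon$ of $y$ for a constant $C_1$.

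There is a ball $U$ of radius $r$ around $y$ in which, for small $\alpha$, every step increases $\langle\ell,x\rangle$ by at least $c\alpha$ and has length at most $C_2\alpha$. This holds for each of the $n+1$ signals. Every sojourn in $U$ is therefore finite and contains $\mathcal O(1+\epsilon/\alpha)$ iterates that are $\epsilon$-solutions.

If $C_1\epsilon\le r/2$, a sojourn containing an $\epsilon$-solution needs at least $r/(2C_2\alpha)$ steps to leave $U$. Dividing the two bounds gives the fraction $\mathcal O(\epsilon+\alpha)$. For larger $\epsilon$, the claim holds after increasing $C$. ∎

### B.2 Linear Optimizers

We pass to continuous time, as is standard for differential inclusions (Benaïm et al., 2005). Let
$$V(x)=\max_{i\ge1}\big(b_i-\langle g_i,x\rangle\big),$$
let $y$ be optimal, and let $\Delta(x)=\langle g_0,y-x\rangle$. On $\mathcal K$ there are positive constants such that $h_0\le h(x,g_i)\le h_1$ for all $i$ and $\langle g,M(x)g\rangle\ge c\|g\|^2$ for all $g$.

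**Limit curves.** Take segments of runs in $\mathcal K$ with $\alpha,\eta\to0$, and let each step last time $\alpha$. Let $\Lambda_i$ be the running sum of $\alpha h(x_t,g_i)$ over the steps that use signal $i$. The linear interpolations of $x$ and of all $\Lambda_i$ are uniformly Lipschitz. On a bounded time interval, a subsequence therefore converges uniformly. Writing $\lambda_i=\dot\Lambda_i$, the limit satisfies almost everywhere
$$\dot x=M(x)g,\qquad g=\sum_{i=0}^p\lambda_ig_i,\qquad\lambda_i\ge0,\qquad h_0\le\sum_i\lambda_i\le h_1.$$
The selection rule gives $\lambda_0=0$ where $V>0$. For $i\ge1$, it gives $\lambda_i=0$ unless $V\ge0$ and $i$ attains the maximum defining $V$. For a maximizing $i$, we have $\langle g_i,\dot x\rangle=-\dot V$ wherever both derivatives exist.

Let $\bar x$ satisfy all constraints with margin $\zeta>0$, and let $D$ be the diameter of $\Omega$. Pairing $g$ with $\bar x-x$ gives
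$$D\|g\|\ge\zeta(h_0-\lambda_0)-D\|g_0\|\lambda_0. \tag{13}$$

Where $V>0$, we have $-\dot V\sum_i\lambda_i=\langle g,Mg\rangle$. By (13), $\dot V\le-\kappa$ for a constant $\kappa>0$. The curve thus becomes feasible by time $\max\{V(x(0)),0\}/\kappa$ and stays feasible.

After that time, almost everywhere, every constraint with $\lambda_i>0$ has $\langle g_i,\dot x\rangle=0$. Therefore
$$-\lambda_0\dot\Delta=\langle g,Mg\rangle\ge c\|g\|^2. \tag{14}$$
Together, (13) and (14) imply $\lambda_0>0$. Pairing $g$ with $y-x$ gives $D\|g\|\ge\lambda_0\Delta$. Using (13) when $\lambda_0$ is small, and this last bound otherwise, we get $\|g\|\ge c'\Delta$. Hence $\dot\Delta\le-\kappa'\Delta^2$, where $c',\kappa'>0$ are constants.

**Discrete runs.** It follows that there is a time $L$ by which every limit curve in $\mathcal K$ is feasible with $\Delta\le\epsilon/2$. For all small $\alpha,\eta$, every segment of $\lceil L/\alpha\rceil$ steps in $\mathcal K$ then ends at an $\epsilon$-solution. Otherwise a convergent subsequence of counterexamples would contradict the choice of $L$. This proves the first assertion.

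Now suppose that $y$ is the unique optimum and lies in $\Omega$. Let $\mathcal K\subset\Omega$ be a closed ball of radius $r$ around $y$. A limit curve starting within $r'$ of $y$ becomes feasible after moving a distance $\mathcal O(r')$, and afterwards has $\Delta=\mathcal O(r')$. By uniqueness of the optimum, we can fix $r'$ so small that all such curves stay within $r/2$ of $y$.

Apply the limit argument to runs stopped on leaving $\mathcal K$. For small $\alpha,\eta$, a run started within $r'$ of $y$ stays in $\mathcal K$ for $\lceil L/\alpha\rceil$ steps and ends at an $\epsilon$-solution. We may decrease $\epsilon$ so that all $\epsilon$-solutions lie within $r'$ of $y$. Repeating the argument keeps the run in $\mathcal K$ forever, and the first assertion applies. ∎

## C Proof of Theorem 3

**Sufficiency.** Part (a) is immediate. For (b), let
$$\psi(x)=\sum_s\nu_\pi(s)\,\phi(\pi_s).$$
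Along a line in $\Omega$, both $\nu_\pi(s)$ and $\nu_\pi(s)\pi_s$ are affine, so $\nu_\pi(s)\ddot\pi_s+2\dot\nu_\pi(s)\dot\pi_s=0$. It follows that
$$\ddot\psi=\sum_s\nu_\pi(s)\,\langle\dot\pi_s,\nabla^2\phi(\pi_s)\dot\pi_s\rangle .$$
Thus $\nabla^2\psi$ is positive definite. Polarizing this identity and using (5) and the derivative of (1) gives $\nabla^2\psi(x)\,v(x,g)=(1-\gamma)g$. The optimizer is mirror ascent, so Theorem 1 applies.

**The four-state MDPs.** Let $\xi$ have full support on $\{1,2,3,4\}$. At state $1$, a distinguished action $a_1$ leads to state $2$, and all other actions lead to state $3$. States $2,3,4$ are absorbing. Then $\nu_\pi(1)$ and $\nu_\pi(4)$ are constant, $\nu_\pi(3)$ depends only on $\pi_1$, and
$$\nu_\pi(2)=\xi_2+\gamma\,\xi_1\,\pi(a_1|1).$$
Every pair $(w,\nu)$ occurs as $(\pi_2,\nu_\pi(2))$ for some $\xi$ and $\pi$.

**Necessity in (a).** Suppose the optimizer is linear on these MDPs. At a fixed policy,
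$$\big(u(\pi_s,\nu_\pi(s),Q_s)\big)_s=h(Q)\,NQ$$
for an invertible linear map $N$ on $\mathcal T^4$. Taking $Q$ supported on one state shows that $N$ is block diagonal.

Now take $Q_1=Q_3=0$ and $Q_2,Q_4\ne0$. The second block shows that $h$ depends only on $Q_2$, and the fourth shows that it depends only on $Q_4$. So $h$ is constant on these $Q$, and $u(\pi_2,\nu_\pi(2),\cdot)$ is linear. Since every pair $(w,\nu)$ occurs, (a) follows.

**Necessity in (b).** Suppose the rule cannot be trapped on these MDPs. By Theorem 1, it is mirror ascent on each of them. By (a),
$$u(w,\nu,q)=B(w,\nu)^{-1}q$$
for smooth invertible maps $B(w,\nu)$ on $\mathcal T$. Thus $v(x,g)=M(x)g$ exactly. Two invertible linear maps that are parallel on every vector are proportional, so $\mu M^{-1}=\nabla^2\psi$ for a smooth function $\mu>0$. Consequently $\mu\omega_y=-d\Phi$ is closed for every $y$, where $\Phi$ is defined from $y$ as in Appendix A.3.

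For $y=\nu_{\pi'}$, equations (1) and (6) give
$$(1-\gamma)\,\omega_y=\sum_{s=1}^4\omega^s,\qquad \omega^s=\nu_{\pi'}(s)\,\big\langle\pi'_s-\pi_s,\ B(\pi_s,\nu_\pi(s))\,d\pi_s\big\rangle .$$
Write $d_s$ for exterior differentiation in $\pi_s$. We examine three components of the identity $d(\mu\omega_y)=0$.

1. For $s\le3$, the $d\pi_s\wedge d\pi_4$ component is $d_s\mu\wedge\omega^4+d_4\mu\wedge\omega^s=0$. At a given $\pi$, choose $\pi'_s=\pi_s$ and $\pi'_4\ne\pi_4$. This gives $d_s\mu=0$.

2. The $d\pi_1\wedge d\pi_2$ component now gives
$$d\nu_\pi(2)\wedge\big\langle\pi_2'-\pi_2,\ \partial_\nu B\,d\pi_2\big\rangle=0.$$
The first factor is a nonzero form in $d\pi_1$, and the vectors $\pi'_2-\pi_2$ span $\mathcal T$. Hence $\partial_\nu B=0$ at every $(w,\nu)$.

3. The $d\pi_2\wedge d\pi_2$ component says that $\langle w'-w,B(w)\,dw\rangle$ is closed for every $w'$. Taking differences in $w'$ shows that $B(w)\,dw$ is closed, so $B$ is a Jacobian. Closedness of $\langle w,B(w)\,dw\rangle$ then shows that $B$ is symmetric.

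Therefore $B=\nabla^2\phi$ for a smooth $\phi$. It is positive definite because $\langle q,u\rangle>0$ for $q\neq0$. This is (5). ∎
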